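# A critical exponent for dimension-free moments of dependent Jacobians and Rosenblatt maps of log-concave inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivatives of functions with non-independent inputs are built from the Jacobian of a dependency model, for which the Rosenblatt transform is the generic construction. We ask which moments of this Jacobian are bounded independently of the dimension $d$. We consider densities $e^{-U}$ with $mI\preceq\nabla^2U\preceq\kappa mI$, where $\kappa>1$, and assume no sparsity or decay of the dependence. We prove explicit dimension-free $L^p$ bounds for the columns of the dependent Jacobian, and for the directional derivatives of the Knothe–Rosenblatt map, whenever $2\le p<2(\kappa+1)/(\sqrt\kappa-1)^2$. Sufficiently high moments can grow exponentially with $d$. The critical exponent is of order $\big(\frac{\kappa+1}{\kappa-1}\big)^2$, always exceeds $2$, and tends to $2$ as $\kappa\to\infty$. We also bound the operator norm of the derivative at typical points, and show that the tensor metric can be singular for every $\kappa>1$ when $d$ is large. For $\kappa<7+4\sqrt3$ and exactly evaluated Lipschitz 2-smooth functions, one set of $4N$ runs estimates each dependent derivative-based sensitivity measure with a dimension-free mean squared error $\mathcal O(N^{-1})$.

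*Keywords:* Dependent variables, Knothe–Rosenblatt maps, Higher integrability, Log-concave distributions, Tensor metric

**AMS**: 49Q22, 60E15, 65C05.

## 1. Introduction

A dependency model writes a random vector $X\in\mathbb R^d$ as a function of one input $X_j$ and of variables independent of $X_j$. Differentiating it with respect to $X_j$ gives a vector $J^{(j)}$, which describes how all the inputs move when $X_j$ moves. The dependent partial derivative of a function $f$ is $J^{(j)}\cdot\nabla f$. Its dependent gradient is $G^{-1}\nabla f$, where $J=[J^{(1)},\dots,J^{(d)}]$ and $G=J^TJ$ ([2, 3]).

Lamboni [1] looks for approximations of such derivatives that escape the curse of dimensionality. The error bounds in [1] are expressed through $G^{-1}$, and the dependent inputs of its application are Gaussian. In that case $J$ is a rescaled covariance matrix, whose size is controlled by the condition number alone. For non-Gaussian inputs, the generic dependency model is the Rosenblatt transform ([4, 5]), and a perturbation of $X_j$ passes through $d-1$ nonlinear conditional quantiles. Dimension-free guarantees then require knowing how large $J$ is.

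This is a regularity problem for triangular transport. For the optimal transport from a Gaussian to a strongly log-concave distribution, Caffarelli's theorem [6] gives a dimension-free bound on the derivative in $L^\infty$. For the triangular transport, a bound in $L^2$ is implicit in transport-entropy inequalities ([7, 8]). Second moments are not enough in practice: the variance of a Monte Carlo estimate of a mean squared derivative already involves fourth moments.

In this paper, we locate the transition between $L^2$ and $L^\infty$ up to an absolute factor. Let the inputs be log-concave with condition number at most $\kappa$, and put $\theta=(\kappa-1)/(\kappa+1)$. For Rosenblatt dependency models, we show that

- the moments of $J^{(j)}$ are dimension-free up to a critical exponent, which lies between $2(1+\sqrt{1-\theta^2})/\theta^2$ and $C/\theta^2$ and tends to $2$ as $\kappa\to\infty$;
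- at a typical point in high dimension, the largest entry of $G$ is at most $d^{\theta^2}$, and it exceeds $d^{c\theta^2}$ for some distributions;
- for every $\kappa>1$ and large $d$, the dependent gradient of a linear function can fail to be integrable;
- the randomized differences of [1] give dimension-free parametric rates for dependent sensitivity measures of Lipschitz 2-smooth functions when $\kappa<7+4\sqrt3$, whereas their error can be exponential in $d$ for a larger fixed $\kappa$.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. Section 4 applies them to non-Gaussian versions of the inputs in [1], and Section 5 concludes. The main proofs are in the appendices.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi,\Phi$ for the standard Gaussian density and CDF. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. Their values may change from line to line.

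Let $X$ have density $e^{-U}$, with $U\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2U\preceq\kappa mI$ for some $m>0$ and $\kappa>1$. A common rescaling of the inputs does not change $J$, so we normalize as follows.

**Assumption (A1):** $\|\nabla^2U(x)-I\|\le\theta:=\dfrac{\kappa-1}{\kappa+1}$ for all $x\in\mathbb R^d$.

Let $e^{-U_k}$ be the density of $X_{\le k}=(X_1,\dots,X_k)$. Let $\mathbb E_k$ be the conditional expectation given $X_{\le k}$, with $\mathbb E_0=\mathbb E$. Denote by $\rho_k$ and $F_k$ the density and CDF of $X_k$ given $X_{<k}$.

The Rosenblatt transform $S$ has components $S_k=\Phi^{-1}(F_k)$, and $Z=S(X)$ is standard Gaussian. Its inverse $T=S^{-1}$ is the Knothe–Rosenblatt map. Set
$$a_k:=-\frac{\nabla_{<k}F_k}{\rho_k},\qquad \sigma_k:=\frac{\varphi(S_k)}{\rho_k}.$$
The $k$th row of $DS$ is $(-a_k,1,0,\dots,0)/\sigma_k$. Hence, for $\xi\in\mathbb R^d$, the vector $v=DT(Z)\xi$ satisfies
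$$v_k=a_k\cdot v_{<k}+\sigma_k\xi_k. \tag{1}$$

The first column $J^{(1)}$ is the derivative of $X$ with respect to $X_1$ when $Z_2,\dots,Z_d$ are fixed, that is, $J^{(1)}=DT(Z)e_1/\sigma_1$. The column $J^{(j)}$ is defined in the same way from the order $(j,1,\dots,j-1,j+1,\dots,d)$, with its entries returned to their original positions. For Gaussian inputs, this is the model of [1, Section 5.2].

Finally, define
$$c_p:=\frac{2\sqrt{p-1}}{p},\qquad p_*(\kappa):=\frac{2(1+\sqrt{1-\theta^2})}{\theta^2}=\frac{2(\kappa+1)}{(\sqrt\kappa-1)^2}.$$
For $p\ge2$, we have $c_p>\theta$ if and only if $p<p_*(\kappa)$.

## 3. Main results

### 3.1. Dimension-free moments and the critical exponent

**Theorem 1.** *Assume (A1), and let $2\le p<p_*(\kappa)$.*

*(i) For every $d$ and $j$, and every value of $X_j$,*
$$\mathbb E\big[|J^{(j)}|^p\,\big|\,X_j\big]\le\frac{c_p}{c_p-\theta},\qquad \mathbb E\big[|J^{(j)}|^2\,\big|\,X_j\big]\le\frac1{1-\theta^2}.$$

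*(ii) For every $d$ and $\xi\in\mathbb R^d$,*
$$\big(\mathbb E|DT(Z)\xi|^p\big)^{1/p}\le\frac{5\sqrt{p-1}}{c_p-\theta}\,|\xi|.$$

*Proof.* See Appendices A and B. □

Since (A1) is invariant under permutations, these bounds hold for every ordering of the inputs. The next result shows that a restriction on $p$ is necessary.

**Theorem 2.** *Let $n\ge1$.*

*(i) For every $\kappa>1$, there are a distribution on $\mathbb R^{2n+1}$ satisfying (A1) and a unit vector $u$ such that*
$$\mathbb P\big(u\cdot J^{(1)}\ge e^{c\theta^2n}\big)\ge\tfrac12\,5^{-n}.$$

*(ii) For every $\lambda\ge1$, there are a distribution on $\mathbb R^{2n+2}$ satisfying (A1) with $\kappa=9\lambda^2$ and a unit vector $u$ such that*
$$\mathbb P\big(u\cdot J^{(1)}\ge(c\lambda)^n\big)\ge(c/\lambda^2)^{n+1}.$$

*Proof.* See Appendix C. □

Define the critical exponent $p_c(\kappa)$ as the supremum of those $p$ for which $\max_j\mathbb E|J^{(j)}|^p$ is bounded over all dimensions and all distributions satisfying (A1).

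**Corollary 1.** *For every $\kappa>1$,*
$$\frac2{\theta^2}<p_*(\kappa)\le p_c(\kappa)\le\frac C{\theta^2}.$$
*For all sufficiently large $\kappa$,*
$$2+\frac4{\sqrt\kappa}\le p_c(\kappa)\le2+\frac C{\log\kappa}.$$
*When $p$ exceeds one of these upper bounds, the worst-case $p$th moment grows at least exponentially with $d$.*

*Proof.* The lower bounds follow from Theorem 1. Theorem 2 gives $p$th moments of at least
$$\tfrac12\big(e^{cp\theta^2}/5\big)^n\qquad\text{and}\qquad c\lambda^{-2}\big(c^{p+1}\lambda^{p-2}\big)^n.$$
The first grows exponentially for $p=C/\theta^2$. The second does so for $p=2+C/\log\lambda$ when $\lambda$ is large. Larger $p$ follow from Jensen's inequality. The remaining dimensions are obtained by appending an independent Gaussian input. □

### 3.2. Typical points and the tensor metric

Theorem 1 concerns a fixed direction. The operator norm is harder to control, because the worst direction depends on the point. Summing the second moments of the columns gives only the order $\sqrt d$.

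**Theorem 3.** *For every $\kappa>1$, there is $q=q(\kappa)>2$, with $q\ge c/\theta$, such that (A1) implies*
$$\mathbb E\|DT(Z)\|^q\le\mathbb E\operatorname{tr}\Big[\big(DT(Z)^TDT(Z)\big)^{q/2}\Big]\le C_\kappa\,d.$$

*Proof.* See Appendix D. □

**Corollary 2.** *Fix $\kappa>1$ and let $d\to\infty$. With probability tending to one, uniformly over distributions satisfying (A1),*
$$\max_{j,k}|G_{jk}(X)|\le d^{\theta^2},\qquad \|DT(Z)\|\le d^{C\theta}.$$
*For some such distributions, both quantities are at least $d^{c\theta^2}$ with probability tending to one.*

*Proof.* We have $\max_{j,k}|G_{jk}|=\max_j|J^{(j)}|^2$. The first bound follows from Theorem 1 with $2/\theta^2<p<p_*$, Markov's inequality and a union bound. The second follows from Theorem 3.

For the converse, take $\lfloor d/(2n+1)\rfloor$ independent copies of the distribution in Theorem 2(i), with $n=\lfloor\frac12\log_5d\rfloor$, and complete them with independent Gaussian inputs. Both $J$ and $DT$ are block diagonal. In each copy the event of Theorem 2(i) has probability at least $d^{-1/2}/2$, so one of these events occurs with probability tending to one. The first columns of the corresponding blocks of $DT$ and $J$ differ by the factor $\sigma_1\ge2^{-1/2}$ (Lemma 1). □

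For Gaussian inputs satisfying (A1), $J=\Sigma\,\mathrm{diag}(\Sigma)^{-1}$, where $\Sigma$ is the covariance matrix, and so $\|G^{-1}\|\le\kappa^2$. No such bound holds on the whole class.

**Theorem 4.** *Let $\kappa>1$ and $d\ge C\theta^{-2}\log(2/\theta)$. There is a distribution with a smooth density satisfying (A1) for which $\det J$ changes sign and*
$$\mathbb E\big[\|G^{-1}(X)\|^{1/2}\,;\ \det G(X)\ne0\big]=\infty.$$
*In particular, the dependent gradient of at least one coordinate function $f(x)=x_i$ is not integrable.*

*Proof.* See Appendix E. □

The error bounds of [1] are stated at a fixed point. Theorem 4 shows that, for Rosenblatt models, their constants need be neither bounded nor integrable over the input distribution.

### 3.3. Links to other works

Talagrand [7] and Bogachev, Kolesnikov and Medvedev [8] proved transport-entropy inequalities for triangular maps. Their infinitesimal form gives dimension-free second moments, so the new content of Theorem 1 is the range $p>2$.

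Kolesnikov and Röckner [9] obtained Sobolev estimates for the opposite map $S$, the basic one being $\mathbb E|\partial_jS|^2\le\mathbb E(\partial_jU)^2$. Zhdanov and Ovsienko [10] obtained estimates on the cube with an exponent that decreases with the dimension. The infinite-dimensional theory of Zech and Marzouk [11] assumes analyticity and a decaying influence of the coordinates. For optimal transport, Kolesnikov [12] proved dimension-free $L^p$ estimates up to $p=\infty$, so no finite critical exponent appears there.

Our proofs use several known ideas. The integration by parts in Lemma 2, tested against $v$ itself, is a form of the variational formula of Ball, Barthe and Naor [13]. An integrability exponent governed by an ellipticity ratio recalls Meyers' theorem [14]. The constant $c_p$ is that of the Stroock–Varopoulos inequality, and it also governs $L^p$-dissipativity [15]. Appendix D uses the noncommutative form of Fefferman's duality argument ([16, 17]). The step specific to Theorem 1 is the test vector (7): each coordinate is monotone in $v_k$, and the squares of the coordinates telescope.

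### 3.4. Computation of dependent sensitivity measures

Mean squared dependent derivatives are used for screening inputs ([3]). Set
$$\nu_j:=\mathbb E\big[(J^{(j)}(X)\cdot\nabla f(X))^2\big].$$
Assume that $f$ is evaluated exactly and that, for all $x,y$,
$$|\nabla f(x)|\le M_1,\qquad |f(x+y)-f(x)-\nabla f(x)\cdot y|\le M_2|y|^2. \tag{2}$$
For $V$ uniform on $\{-1,1\}^d$, the two-point surrogate of [1] for $\nabla f$ is
$$\widehat g(x,V):=\frac{f(x+hV)-f(x-hV)}{2h}\,V.$$
Take independent copies $X^i$ of $X$ and $V^i,W^i$ of $V$, and define
$$\widehat\nu_j:=\frac1N\sum_{i=1}^N\big(J^{(j)}(X^i)\cdot\widehat g(X^i,V^i)\big)\big(J^{(j)}(X^i)\cdot\widehat g(X^i,W^i)\big).$$
The same $4N$ runs serve all $j$. As in [1], $J$ is regarded as known.

**Corollary 3.** *Assume (A1) with $\kappa<7+4\sqrt3$, and assume (2). If $0<h\le M_1/(M_2d\sqrt N)$, then*
$$\max_j\mathbb E(\widehat\nu_j-\nu_j)^2\le\frac{65\sqrt3}{\sqrt3-2\theta}\,\frac{M_1^4}N.$$
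*Conversely, there is an absolute constant $\kappa_1$ with the following property. For all large even $d$, some distribution satisfying (A1) with $\kappa=\kappa_1$ and some linear $f$ with $M_1=1$ give $\mathbb E(\widehat\nu_1-\nu_1)^2\ge c\,2^d/N$.*

*Proof.* Fix $x$, and write $v=J^{(j)}(x)$ and $g=\nabla f(x)$. Then $\widehat g=(g\cdot V+e)V$ with $|e|\le M_2hd\le M_1/\sqrt N$. Since $\mathbb E[(g\cdot V)^2(v\cdot V)^2]\le3|g|^2|v|^2$, we get
$$|\mathbb E[v\cdot\widehat g]-v\cdot g|\le M_1|v|/\sqrt N,\qquad \mathbb E(v\cdot\widehat g)^2\le(1+\sqrt3)^2M_1^2|v|^2.$$
The squared bias and the variance of $\widehat\nu_j$ are therefore at most $9$ and $56$ times $M_1^4\,\mathbb E|J^{(j)}|^4/N$, respectively. The condition on $\kappa$ is equivalent to $p_*>4$, so Theorem 1 applies.

For the converse, use Theorem 2(ii) with a fixed $\lambda$ such that $c^5\lambda^2\ge4$, and take $f(x)=u\cdot x$. Given $X^i$, each summand has mean $(u\cdot J^{(1)}(X^i))^2$. Thus $N\,\mathbb V(\widehat\nu_1)\ge\mathbb E(u\cdot J^{(1)})^4-\nu_1^2$. The first term is at least $c\,4^n$, and $\nu_1\le(1-\theta^2)^{-1}$. □

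## 4. Application to non-Gaussian initial conditions

The heat model of [1, Section 5] has Gaussian initial conditions with covariance $s^2\mathcal R$. The Toeplitz matrix $\mathcal R$ has correlations $1/2$, $1/4$ and $1/8$ at lags one, two and three, and zero beyond. With $t=\cos\omega$, its symbol is
$$\tfrac12+t\big(t+\tfrac12\big)^2\in\big[\tfrac14,\tfrac{11}4\big].$$

Multiply this Gaussian density by $e^{-\Psi}$ and normalize, where $\Psi$ is any $C^2$ function with $0\preceq\nabla^2\Psi\preceq\frac4{11s^2}I$. For example, $\Psi$ may be a convex data misfit that couples all the cells. The Hessian of the new potential has its spectrum in $s^{-2}[4/11,\,48/11]$, so we may take $\kappa=12$. For every number of cells, Theorem 1 gives
$$\mathbb E|J^{(j)}|^2\le\tfrac{169}{48},\qquad\mathbb E|J^{(j)}|^4\le44.$$
Corollary 3 then gives mesh-independent errors for quantities of interest satisfying (2) with a fixed $M_1$.

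## 5. Conclusion

For log-concave inputs with condition number at most $\kappa$, the derivatives of Rosenblatt dependency models have dimension-free moments up to a finite critical exponent of order $\theta^{-2}$. This is enough to estimate dependent sensitivity measures at a dimension-free parametric rate when $\kappa<7+4\sqrt3$. The dependent gradient is less stable, since its metric can degenerate however close $\kappa$ is to one.

We have not determined the exact value of $p_c(\kappa)$. For large $\kappa$, our bounds place $p_c-2$ only between the orders $\kappa^{-1/2}$ and $1/\log\kappa$. For the typical operator norm, they place the worst-case exponent of $d$ only between the orders $\theta^2$ and $\theta$. Dependency models other than the Rosenblatt ones are not covered.

## Appendix A. Two lemmas

For a fixed $k$, a prime denotes $\partial/\partial x_k$, and $\mathcal L_kg:=g''-U_k'g'=(\rho_kg')'/\rho_k$. Differentiation under the integral sign is justified throughout by the Gaussian tails of $e^{-U}$ and the linear growth of $\nabla U$.

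**Lemma 1.** *Under (A1), each $U_k$ satisfies (A1), and the conditional covariance of $\nabla_{\le k}U$ given $X_{\le k}$ is at most $2\theta I$. Moreover,*
$$|a_k|^2\le\frac{\theta^2}{1-\theta^2},\qquad\frac1{1+\theta}\le\sigma_k^2\le\frac1{1-\theta}, \tag{3}$$
$$\mathcal L_ka_k=U_k''a_k+\nabla_{<k}U_k',\qquad\mathcal L_k\sigma_k=U_k''\sigma_k-1/\sigma_k. \tag{4}$$
*The functions $a_k'$ and $\sigma_k'$ grow at most linearly. In each fixed dimension, $S$ and $T$ are $C^1$ with bounded derivatives.*

*Proof.* Differentiating the marginal density gives
$$\nabla U_k=\mathbb E_k\nabla_{\le k}U,\qquad\nabla^2U_k=\mathbb E_k\nabla^2_{\le k}U-\mathrm{Cov}_k(\nabla_{\le k}U).$$
Marginals of log-concave functions are log-concave (Prékopa's theorem, see [19]). Applied to $e^{-U+(1-\theta)|x_{\le k}|^2/2}$, this gives $\nabla^2U_k\succeq(1-\theta)I$. The first two claims follow.

Caffarelli's theorem [6] in dimension one says that the increasing map from $e^{-A}$ to $e^{-B}$ is $\sqrt{L/m}$-Lipschitz if $A''\le L$ and $B''\ge m$. Applied in both directions between $\varphi$ and $\rho_k$, it gives the bounds on $\sigma_k$.

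Fix $x_{<k}$ and $x_k=t$. Put $\Gamma(s)=F_k(s\wedge t)\big(1-F_k(s\vee t)\big)/\rho_k(t)\ge0$. For a Lipschitz $C^1$ function $g$, Fubini's theorem gives
$$\frac1{\rho_k(t)}\int_{-\infty}^t(g-\mathbb E_{k-1}g)\,\rho_k=-\int\Gamma g'.$$
The left side equals $a_k$ for $g=\nabla_{<k}U_k$, and it equals $-1$ for $g=U_k'$. Thus $\int\Gamma\,\nabla^2U_k\,e_k=(-a_k,1)$. The mass $w=\int\Gamma$ is finite, because $U_k''\ge1-\theta$. By (A1),
$$|a_k|^2\le\theta^2w^2-(1-w)^2\le\frac{\theta^2}{1-\theta^2}.$$
This proves (3). The bounds on $DS$ and $DT$ follow from (1). Finally, the definitions give
$$a_k'=U_k'a_k+\nabla_{<k}U_k-\nabla U_{k-1},\qquad\sigma_k'=U_k'\sigma_k-S_k,\qquad S_k'=1/\sigma_k.$$
These identities give the growth bounds, and one more differentiation gives (4). □

**Lemma 2.** *Assume (A1). Fix $\xi\in\mathbb R^d$, and let $v=DT(Z)\xi$, $H=\nabla^2U(X)$ and $\chi_k=\mathbb E_k[\partial_k(\xi\cdot S)(X)]$.*

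*(i) We have $|\chi_k|\le2|\xi|$. If $\xi=e_1$, then $\chi_k=0$ for $k\ge2$.*

*(ii) For $0\le j\le d$, $\ \mathbb E_j\sum_{k>j}v_k\chi_k\le|\xi|^2+\sqrt2\,|\xi|\,|v_{\le j}|$.*

*(iii) Let $Y_k=\psi(v_k)$, where $\psi$ is a nondecreasing $C^1$ function that may depend on $X_{<k}$. Then*
$$\mathbb E_{k-1}[Y_k(Hv)_k]\le\mathbb E_{k-1}[Y_k\chi_k].$$

*Proof.* Put $g_k=\sum_{i>k}\xi_iS_i$. Given $X_{\le k}$, this variable has mean zero and variance $|\xi_{>k}|^2$. Differentiating the identity $\mathbb E_kg_k=0$ in $x_{\le k}$ and using the covariance bound of Lemma 1, we obtain
$$R^{(k)}:=\mathbb E_k[\nabla_{\le k}\,g_k]=\mathbb E_k[g_k\nabla_{\le k}U],\qquad|R^{(k)}|\le\sqrt2\,|\xi_{>k}|. \tag{5}$$
Since $S$ is triangular, $\chi_k=\xi_k/\sigma_k+R_k^{(k)}$. Together with (3), this gives (i).

For $k>j$, we have $\partial_k(\xi\cdot S)=\partial_kg_j$. Also, $DS\,v=\xi$ gives $v\cdot\nabla g_j=|\xi_{>j}|^2$. As $v_k$ is a function of $X_{\le k}$,
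$$\mathbb E_j\sum_{k>j}v_k\chi_k=\mathbb E_j\sum_{k>j}v_k\,\partial_kg_j=|\xi_{>j}|^2-v_{\le j}\cdot R^{(j)}.$$
This proves (ii).

For (iii), start from
$$\partial_kU_k\big(T_{\le k}(z)\big)=\int\partial_kU\big(T(z)\big)\prod_{i>k}\varphi(z_i)\,dz_{>k}.$$
Differentiating in the direction $(\xi_{\le k},0)$ gives
$$(\nabla^2U_k\,v_{\le k})_k=\mathbb E_k\big[\big(H\,DT\,(\xi_{\le k},0)\big)_k\big].$$
Gaussian integration by parts in $z_{>k}$ gives
$$\mathbb E_k\big[\big(H\,DT\,(0,\xi_{>k})\big)_k\big]=\mathbb E_k[g_k\,\partial_kU]=R_k^{(k)}.$$
By (1) and (4), $(\nabla^2U_k\,v_{\le k})_k=\mathcal L_kv_k+\xi_k/\sigma_k$. Adding the two identities therefore yields
$$\mathbb E_k[(Hv)_k]=\mathcal L_kv_k+\chi_k. \tag{6}$$
Finally, $\mathbb E_{k-1}[\psi(v_k)\mathcal L_kv_k]=-\mathbb E_{k-1}[\psi'(v_k)(v_k')^2]\le0$. The boundary terms vanish because $v_k$ is bounded and $v_k'$ grows at most linearly. □

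## Appendix B. Proof of Theorem 1

All the moments below are finite by Lemma 1. Suppose that $s_{k-1}\ge1$ is a function of $X_{<k}$ and that $s_k^2=s_{k-1}^2+v_k^2$. Define
$$Y_k:=\operatorname{sgn}(v_k)\sqrt{s_k^{2p-2}-s_{k-1}^{2p-2}}=v_k\Big((p-1)\int_0^1(s_{k-1}^2+tv_k^2)^{p-2}\,dt\Big)^{1/2}. \tag{7}$$
This is a smooth increasing function of $v_k$, so Lemma 2(iii) applies to it. By the Cauchy–Schwarz inequality, with all integrals over $[s_{k-1},s_k]$,
$$s_k^p-s_{k-1}^p=p\int t^{p-1}dt\le p\Big(\int t^{2p-3}dt\int t\,dt\Big)^{1/2}=\frac{Y_kv_k}{c_p}.$$
If the sequence $(s_k)$ starts from $1$, summation gives $Y\cdot v\ge c_p(s_d^p-1)$ and $|Y|^2=s_d^{2p-2}-1$. If also $|v|\le s_d$, then (A1) implies
$$Y\cdot Hv\ge Y\cdot v-\theta|Y||v|\ge(c_p-\theta)s_d^p-c_p. \tag{8}$$

**(i)** By permutation, we may take $j=1$. Put $v=J^{(1)}$ and $s_k=|v_{\le k}|$, so that $s_1=1$. Set $Y_1=0$ and use (7) for $k\ge2$. The vector $v$ is $DT(Z)e_1$ divided by a positive function of $X_1$. Parts (i) and (iii) of Lemma 2 thus give $\mathbb E_1[Y\cdot Hv]\le0$, and (8) proves the first bound.

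For $p=2$, we have $Y\cdot v=|Y|^2=s_d^2-1$. The first inequality in (8) then gives
$$\mathbb E_1(s_d^2-1)\le\theta\big(\mathbb E_1(s_d^2-1)\ \mathbb E_1s_d^2\big)^{1/2},$$
which is the second bound.

**(ii)** Take $|\xi|=1$, $v=DT(Z)\xi$ and $s_k^2=1+|v_{\le k}|^2$ for $k\ge0$. Use (7) for all $k\ge1$. Let $\omega_k=\sqrt{p-1}\,s_k^{p-2}$ and $\omega_{-1}=0$. This sequence is nondecreasing.

By (7), $|Y_k-\omega_{k-1}v_k|\le(\omega_k-\omega_{k-1})s_d$. Lemma 2(i) therefore gives
$$\sum_k(Y_k-\omega_{k-1}v_k)\chi_k\le2\omega_ds_d.$$
Summation by parts, Lemma 2(ii) and the inequality $1+\sqrt2|v_{\le j}|\le2s_j$ give
$$\mathbb E\sum_k\omega_{k-1}v_k\chi_k=\sum_{j=0}^{d-1}\mathbb E\Big[(\omega_j-\omega_{j-1})\,\mathbb E_j\sum_{k>j}v_k\chi_k\Big]\le2\,\mathbb E[\omega_ds_d].$$
Combining these two bounds with Lemma 2(iii) and (8), we obtain
$$(c_p-\theta)\,\mathbb Es_d^p\le c_p+4\sqrt{p-1}\,\mathbb Es_d^{p-1}\le5\sqrt{p-1}\,\big(\mathbb Es_d^p\big)^{1-1/p}.$$
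The result follows. □

## Appendix C. Proof of Theorem 2

Suppose that, near a given $x_{<k}$, the conditional density of $X_k$ is $\pi(t)\big(1+w(x_{<k})\psi(t)\big)$, with $\pi$ even and $\psi$ odd. The definition of $a_k$ gives
$$a_k=\frac{\int_{|t|}^\infty\psi\,\pi}{\pi(t)\big(1+w\psi(t)\big)}\,\nabla w\qquad\text{at }x_k=t. \tag{9}$$
Below, a dot denotes the derivative along $J^{(1)}$.

**(i)** *Construction.* Order the variables as $x_0,x_1,b_1,\dots,x_n,b_n$, and let $\gamma$ be the standard Gaussian density. For $\delta\in(0,1)$, put
$$y_0=x_0,\qquad y_k=\sqrt{1-\delta^2}\,y_{k-1}+\delta x_k.$$
Each $y_k$ is a linear form of norm one.

Fix a smooth function $\ell\ge0$, not identically zero, with $\ell=0$ on $[-1,1]$ and $|\ell''|\le1$. Then $\ell'^2\le2\ell$. Define $\Lambda_k=\sum_{1\le i\le k}\ell(b_i)$, $P_k=e^{-\Lambda_k}$ and
$$\phi:=\sum_{k=1}^n(P_{k-1}-P_k)\sin x_k\,\sin y_{k-1}.$$
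We have $|\phi|\le1$, and the $k$th term is odd in $x_k$. Hence $(1+\varepsilon\phi)\gamma$ is a probability density for $0<\varepsilon\le1/2$.

*Verification of (A1).* Let $e$ be a unit vector, and let $\tau_k$ be its component along $b_k$. We have $|\partial_e\Lambda_k|\le\sqrt{2\Lambda_k}$ and $|\partial_e^2\Lambda_k|\le1$. Thus $|\partial_e^iP_k|\le C\sqrt{P_k}$ for $i=0,1,2$.

The function $r_k=1-e^{-\ell(b_k)}$ satisfies $|\partial_er_k|\le|\tau_k|\sqrt{2r_k}$ and $|\partial_e^2r_k|\le2\tau_k^2$. Since $P_{k-1}-P_k=P_{k-1}r_k$, it follows that, for $i=0,1,2$,
$$|\partial_e^i(P_{k-1}-P_k)|\le C\sqrt{P_{k-1}}\,(r_k+\tau_k^2)\le C\big(2\sqrt{P_{k-1}}-2\sqrt{P_k}+\tau_k^2\big).$$
The sum over $k$ is bounded by an absolute constant. So $|\nabla\phi|+\|\nabla^2\phi\|\le C$, uniformly in $n$ and $\delta$. Consequently (A1) holds whenever $\varepsilon\le c_0\theta$, for an absolute $c_0\le1/2$. Take $\varepsilon=c_0\theta$.

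*Growth.* Let $\mathcal E$ be the event that all coordinates lie in $(-1,1)$ and $x_ky_{k-1}\le0$ for all $k\ge1$. On $\mathcal E$ we have $\phi=0$ and, by induction, $|y_k|<1$. With $p_0=\Phi(1)-\Phi(-1)>0.68$,
$$\mathbb P(\mathcal E)=p_0(p_0^2/2)^n\ge\tfrac12\,5^{-n}.$$

Suppose that $|b_i|<1$ for $i<k$. The terms of $\phi$ with index below $k$ then vanish, and those with index above $k$ integrate to zero. The conditional density of $x_k$ is therefore
$$\varphi(x_k)\big(1+\varepsilon\beta\sin y_{k-1}\sin x_k\big),\qquad\beta:=\int(1-e^{-\ell})\varphi>0.$$
Since $\int_1^\infty\sin(t)\varphi(t)\,dt>0$, formula (9) shows that on $\mathcal E$
$$\dot x_k\ge\alpha\,\dot y_{k-1}\qquad\text{whenever }\dot y_{k-1}>0.$$
Here $\alpha=c\varepsilon$ does not depend on $\delta$. Choose $\delta=\alpha/\sqrt{1+\alpha^2}$. Then $\dot y_0=1$ and $\dot y_k\ge\sqrt{1+\alpha^2}\,\dot y_{k-1}$, so
$$\dot y_n\ge(1+\alpha^2)^{n/2}\ge e^{c\theta^2n}\qquad\text{on }\mathcal E. \tag{10}$$
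The claim holds with $u=\nabla y_n$.

**(ii)** *Construction.* Fix a smooth function $\ell$ with $0\le\ell''\le1$, $\ell''=1$ on $(-\infty,3]$ and $\ell=0$ on $[4,\infty)$. For $\zeta=(y,b)\in\mathbb R^2$, set
$$W(\zeta)=\tfrac12|\zeta|^2+\ell\big(\lambda(b+y)\big)+\ell\big(\lambda(b-y)\big).$$
Then $I\preceq\nabla^2W\preceq(1+2\lambda^2)I$, with equality on the right when $|\zeta|\le2/\lambda$.

Let $\pi\propto e^{-W}$, and let $\pi_1$ be its $y$-marginal, which is even. We have $W\ge|\zeta|^2/2$, with equality when $b\ge|y|+4$. We also have $W\le C$ when $|\zeta|\le1/\lambda$. Therefore
$$\pi_1\le C,\qquad\int_1^\infty\pi_1\ge c,\qquad\pi(|\zeta|<1/\lambda)\ge c/\lambda^2. \tag{11}$$

Fix a smooth function $g_0$, supported in the disc of radius two, with $g_0(y,b)=y$ on the unit disc. Put $g(\zeta)=g_0(\lambda\zeta)$. In the order $y_0,b_0,\dots,y_n,b_n$, consider the density
$$\pi(\zeta_0)\prod_{k=1}^n\pi(\zeta_k)\big(1+\varepsilon g(\zeta_{k-1})\tanh y_k\big).$$
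For small $\varepsilon$, this is the law of a Markov chain, because $\tanh$ is odd.

*Verification of (A1).* For a direction $e=(e^0,\dots,e^n)\in(\mathbb R^2)^{n+1}$, put $Q_k=e^k\cdot\nabla^2W(\zeta_k)e^k\ge|e^k|^2$. By the choice of the support of $g$,
$$\big(\partial_eg(\zeta_k)\big)^2+\big|\partial_e^2g(\zeta_k)\big|\le CQ_k.$$
It follows that
$$\big|\partial_e^2\log\big(1+\varepsilon g(\zeta_{k-1})\tanh y_k\big)\big|\le C\varepsilon(Q_{k-1}+Q_k).$$
For a small absolute $\varepsilon$, the quantity $\partial_e^2U$ lies between $\frac12\sum Q_k$ and $\frac32\sum Q_k$. The condition number is thus at most $3(1+2\lambda^2)\le9\lambda^2$. A common rescaling, which leaves $J$ unchanged, gives (A1).

*Growth.* By (11), the event $\{|\zeta_k|<1/\lambda\text{ for all }k\}$ has probability at least $(c/\lambda^2)^{n+1}$. On this event, $g(\zeta_{k-1})=\lambda y_{k-1}$. Formulas (9) and (11) then give $\dot y_k\ge c\lambda\,\dot y_{k-1}$, starting from $\dot y_0=1$. The claim holds with $u=\nabla y_n$. □

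## Appendix D. Proof of Theorem 3

Let $D=DT(Z)$ have rows $D_k$, and put $K=(1-\theta^2)^{-1}>1$.

*A conditional matrix inequality.* For $v=D\xi$ and $Y=(0,v_{>j})$, (A1) gives
$$Y\cdot Hv\ge\tfrac12|v_{>j}|^2-\tfrac12\theta^2|v|^2.$$
Parts (ii) and (iii) of Lemma 2 then imply $\mathbb E_j|v|^2\le K\big(|v_{\le j}|+\sqrt2|\xi|\big)^2$. By (1) and (3), $|v_{\le j}|\le\sqrt K\,|v_{<j}|+C_\kappa|\xi|$. Since $K>1$, we deduce that
$$\mathbb E_j|v|^2\le K^3|v_{<j}|^2+C_\kappa|\xi|^2.$$
This holds for every $\xi$. Put $\eta^2=1-K^{-3}$, so that $\eta<1$ and $\eta^2\le3\theta^2$. For $1\le j\le d$, we obtain
$$\mathbb E_j\sum_{k\ge j}D_k^TD_k\preceq\mathbb E_jB,\qquad B:=\eta^2D^TD+C_\kappa I. \tag{12}$$

*Duality.* For a random matrix $M$, write $\|M\|_r=\big(\mathbb E\operatorname{tr}[(M^TM)^{r/2}]\big)^{1/r}$. Let $\Pi M$ be the matrix whose $k$th row is $\mathbb E_kM_k$.

The noncommutative Stein inequality ([16], with the order of the constant from [18]) states that, for random matrices $N_k$ and $1<r\le2$,
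$$\Big\|\Big(\sum_k(\mathbb E_kN_k)^T\,\mathbb E_kN_k\Big)^{1/2}\Big\|_r\le\frac C{r-1}\,\Big\|\Big(\sum_kN_k^TN_k\Big)^{1/2}\Big\|_r.$$
Taking $N_k=e_1M_k$ shows that the norm $\gamma_r$ of $\Pi$ for $\|\cdot\|_r$ is at most $C/(r-1)$. Also $\gamma_2=1$, so $\gamma_r\to1$ as $r\to2$ by Riesz–Thorin interpolation.

Let $q>2$, $r=q/(q-1)$ and $\alpha=1-r/2$. Put $M=D(D^TD)^{q/2-1}/\|D\|_q^{q-1}$, so that $\|M\|_r=1$, and let $Y=\Pi M$. As $D_k$ is a function of $X_{\le k}$,
$$\|D\|_q=\mathbb E\sum_kM_kD_k^T=\mathbb E\sum_kY_kD_k^T.$$
With $A_k=\epsilon I+\sum_{i\le k}Y_i^TY_i$ and $\epsilon>0$, the Cauchy–Schwarz inequality gives
$$\|D\|_q^2\le\Big(\mathbb E\sum_kY_kA_k^{-\alpha}Y_k^T\Big)\Big(\mathbb E\sum_kD_kA_k^{\alpha}D_k^T\Big).$$

By the concavity of $A\mapsto\operatorname{tr}A^{r/2}$, the first factor is at most $\frac2r\,\mathbb E\operatorname{tr}A_d^{r/2}$.

For the second factor, write $A_k^\alpha=\sum_{j=1}^k\Delta_j$. Each $\Delta_j$ is a function of $X_{\le j}$, and $\Delta_j\succeq0$ because $t\mapsto t^\alpha$ is operator monotone. By (12) and Hölder's inequality, the second factor is at most
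$$\mathbb E\operatorname{tr}(A_d^\alpha B)\le\big(\mathbb E\operatorname{tr}A_d^{r/2}\big)^{1-2/q}\,\|B\|_{q/2}.$$
Letting $\epsilon\to0$ and using $\|Y\|_r\le\gamma_r$, we obtain
$$\|D\|_q^2\le\frac2r\,\gamma_r^2\,\big(\eta^2\|D\|_q^2+C_\kappa d^{2/q}\big).$$

The theorem follows once $\frac2r\gamma_r^2\eta^2<1$. Since $\eta<1$, this holds for every $q>2$ close enough to $2$. Since $\gamma_r\le Cq$ and $\eta^2\le3\theta^2$, it also holds for $q=c/\theta$ whenever this number exceeds $2$. □

## Appendix E. Proof of Theorem 4

We use the notation of Appendix C(i). Put $\bar y=y_n-(1-\delta^2)^{n/2}x_0$, which does not depend on $x_0$. Add one variable $t$, and consider the density
$$\big(1+\varepsilon\phi+\varepsilon P_n\sin t\,\sin\bar y\,\sin x_0\big)\gamma.$$
The new term and its first two derivatives are bounded by $C\varepsilon$. After decreasing $c_0$, (A1) therefore still holds for all $\varepsilon\le c_0\theta$. List the $d=2n+2$ inputs as $(x_1,b_1,\dots,x_n,b_n,t,x_0)$.

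In the orders defining the first $d-1$ columns of $J$, the input $x_0$ comes last. Let $J'$ be the dependent Jacobian of the marginal law of the first $d-1$ inputs. Write $a=a_d$ and $J^{(d)}=(v,1)$. Then
$$J=\begin{pmatrix}J'&v\\a^TJ'&1\end{pmatrix},\qquad\det J=\Delta\det J',\qquad\Delta:=1-a\cdot v. \tag{13}$$

Consider the segment on which $0\le t\le\pi/2$ and all other coordinates are zero. Near it, the conditional density of $x_0$ given the other inputs is $\varphi(x_0)(1+\varepsilon\sin t\sin\bar y\sin x_0)$. By (9), $a=c\,\varepsilon\sin t\,\nabla\bar y$ on the segment.

The last column uses the order $x_0,x_1,b_1,\dots,x_n,b_n,t$. Integrating out $t$ returns the law of Appendix C(i), and the origin belongs to $\mathcal E$. Hence (10) gives $\nabla\bar y\cdot v\ge e^{c\theta^2n}-1$. For $n\ge C\theta^{-2}\log(2/\theta)$, we thus have $\Delta=1$ at $t=0$ and $\Delta<0$ at $t=\pi/2$.

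Under the marginal law of the first $d-1$ inputs, $t$ is independent of the other variables. So $J'$ is constant on the segment. Keep $n$ and $\delta$ fixed. All marginal densities are affine in $\varepsilon$, so $\det J'$ on the segment is a rational function of $\varepsilon$, equal to one at $\varepsilon=0$. After an arbitrarily small decrease of $\varepsilon$, it is nonzero, and $\Delta$ still changes sign. By (13), $\det J$ changes sign.

The same holds on all nearby parallel segments. On each of them, let $t_0$ be the first zero of the smooth function $\Delta$. For $0\le t<t_0$, the matrix $J$ is invertible and $(-a^T,1)J=\Delta\,e_d^T$. With $L$ a local Lipschitz constant of $\Delta$, we get
$$\|G^{-1}\|^{1/2}=\|J^{-1}\|\ge\frac1\Delta\ge\frac1{L(t_0-t)}.$$
The density is bounded below near the segment, so the expectation is infinite by Tonelli's theorem.

The dependent gradient of $x_i$ is $G^{-1}e_i$, and $\|G^{-1}\|\le\sum_i|G^{-1}e_i|$. This gives the last claim. Odd dimensions are obtained by appending an independent Gaussian input. □
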